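\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tO}{\widetilde O}
\newcommand{\ff}{\mathbf f}
\newcommand{\bA}{\mathbf A}

\begin{document}

\title[The range of the four moment theorem]{The range of the four moment theorem for the upper tail of the determinant of Wigner matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small {\bf Abstract:}
Consider an $n\times n$ Wigner matrix whose entries have independent real and imaginary parts, match four moments with the GUE or GOE, and have tails $O(\exp(-c|u|^\alpha))$. We compare the probability that its standardized log-determinant exceeds $x$ with the same probability for the Gaussian ensemble. If $\alpha>2/3$, the ratio tends to one for $x=o(n^{1/3}\sqrt{\log n})$. On the scale $n^{1/3}\sqrt{\log n}$ it is an explicit Cram\'er factor, so this range is optimal whenever the off-diagonal sixth moment is not Gaussian. If $\alpha\le2/3$, the ratio tends to one for $x\le n^{\alpha/2-\delta}$, and examples show that the exponent $\alpha/2$ cannot be improved.}
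\end{quote}

\section{Introduction}

The logarithm of a random determinant typically fluctuates on the scale $\sqrt{\log n}$. For matrices with independent Gaussian entries this goes back to the product formula of Goodman \cite{Goodman}. Following work of Girko, the central limit theorem for general independent entries was proved by Nguyen and Vu \cite{NV}, and its moment assumptions were reduced in \cite{BPZ,LSSX}. For a real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) Wigner matrix $M_n$, the corresponding statement is that
\begin{equation}\label{W}
W_n:=\frac{L_n}{\sqrt{\beta^{-1}\log n}},\qquad L_n:=\log|\det M_n|-\frac n2\log n+\frac n2,
\end{equation}
is asymptotically standard normal. We write $W_n^G$ and $L_n^G$ when $M_n$ is drawn from the Gaussian orthogonal or unitary ensemble (GOE, GUE). These cases were treated in \cite{MN,DL}. Tao and Vu \cite{TV} extended the result to matrices matching four moments with a Gaussian ensemble, and Bourgade and Mody \cite{BM} reduced the matching to two moments.

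D\"oring and Eichelsbacher \cite{DE} studied the tails of $W_n$. They proved Cram\'er-type estimates for the Gaussian ensembles. For Wigner matrices with four matching moments and sufficiently many finite moments, they proved a moderate deviations principle for $W_n/a_n$ when $1\ll a_n\ll\sqrt{\log n}$. The passage to Wigner matrices uses the Four Moment Theorem of \cite{TV}, which has an additive error $n^{-c}$. It therefore gives
\begin{equation}\label{ratio}
\frac{P(W_n\ge x)}{P(W_n^G\ge x)}\to1
\end{equation}
only for $x\le c\sqrt{\log n}$.

Later work on precise deviations concerns ensembles with explicit Mellin transforms \cite{DHR,EK,MeN}. For general entries, the sharp results known to us involve moments of bounded order or polynomially small probabilities. Bourgade, Lopatto and Zeitouni \cite{BLZ} found the leading order of the maximum of the centered log-characteristic polynomial of a Wigner matrix, and Gaussian tail bounds for bulk eigenvalues up to $O(\sqrt{\log n})$ standard deviations. Cipolloni and Landon \cite{CL} obtained the asymptotics of bounded moments of characteristic polynomials of non-Hermitian matrices. Some integer moments of determinants are known exactly \cite{BLP2,BLP6}, and exponential growth rates are computed in \cite{BBM}.

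In this paper we determine how far \eqref{ratio} extends. Suppose that the standardized real and imaginary parts of the entries are independent, match four Gaussian moments and have tails $O(\exp(-c|u|^\alpha))$. Let $\kappa$ be their sixth cumulant off the diagonal. For $\alpha>2/3$ and every $y\ge0$ we prove
\begin{equation}\label{limit}
\frac{P\big(W_n\ge y\,n^{1/3}\sqrt{\log n}\big)}{P\big(W_n^G\ge y\,n^{1/3}\sqrt{\log n}\big)}\to\exp\Big(\frac{9\kappa\,y^3}{32\sqrt\beta}\Big),
\end{equation}
locally uniformly in $y$ (Theorem \ref{tails}). Thus four moments determine upper tail probabilities as small as $\exp(-o(n^{2/3}\log n))$ up to a factor $1+o(1)$, and this cannot be improved if $\kappa\ne0$. The entries may be discrete. For $\alpha\le2/3$ we prove \eqref{ratio} for $x\le n^{\alpha/2-\delta}$, and we construct matrices for which it fails once $x\gg n^{\alpha/2}\sqrt{\log n}$. Under the finite moment assumption of \cite{DE}, even the moderate deviations principle for the upper tail can fail once $a_n\gg\sqrt{\log n}$ (Theorem \ref{heavy}). The optimal exponent $\min(\alpha/2,1/3)$ is an analogue of Linnik's zones of normal attraction for independent sums \cite{IL}.

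The proof compares the moments $\E|\det M_n|^z$ for complex $z$ of size up to $n^{1/3}$. For this one has to control $M_n^{-1}$ under the law weighted by $|\det M_n|^s$, $s=\operatorname{Re}z$. This law lives on events far too rare for the usual local laws. We exploit the fact that the determinant is only quadratic in each row. This allows us to run the Schur complement argument of Erd\H os, Schlein and Yau \cite{ESY} under the weight, and a gradient inequality for quadratic forms then leads to the real axis. The resulting bounds are sharpened by making about $s$ rows Gaussian. Laws are changed by the Lindeberg method, as in \cite{TV}, in the continuous form used by Knowles and Yin \cite{KY}. The constant in \eqref{limit} comes from Euler's identity for homogeneous functions.

\section{Gaussian ensembles and matrices with four matching moments}

Throughout, $n$ is large and $\ell:=\log n$. Positive constants $c,C$ may change from line to line and depend only on fixed parameters. We write $U\lesssim V$ or $U=\tO(V)$ if $|U|\le\ell^CV$.

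Let $E_{ab}$ be the matrix units, and let $(B_f)$ be the family
$$
\sqrt{2/\beta}\,E_{aa},\qquad\beta^{-1/2}(E_{ab}+E_{ba}),\qquad i\beta^{-1/2}(E_{ab}-E_{ba})\qquad(a<b),
$$
where the last type is present only if $\beta=2$. We call $f$ a \emph{coordinate}. A coordinate at position $\{a,b\}$ is said to lie in the rows $a$ and $b$. The GOE or GUE matrix $X_n$ is the linear combination of the $B_f$ with independent standard normal coefficients. By \cite{MN} and \cite[Corollary 5.1]{BL}, $|\det X_n|$ has the law of
\begin{equation}\label{product}
\prod_{m=1}^n\chi_{2\lfloor m/2\rfloor+1},\qquad\sqrt2\,\chi_1\,\chi_3^2\chi_5^2\cdots\chi_n^2,\qquad\chi_1\sqrt{\chi_1^2+2\chi_n^2}\;\chi_3^2\chi_5^2\cdots\chi_{n-1}^2
\end{equation}
for the GUE, the GOE with odd $n$, and the GOE with even $n$, respectively. The chi variables are independent, except that the two occurrences of $\chi_1$ in the last product coincide. Put
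$$
\Lambda(s):=\log\E e^{sL_n^G},\qquad\sigma_s^2:=\Lambda''(s),\qquad\varphi_s(u):=e^{-\Lambda(s)-iu\Lambda'(s)}\,\E e^{(s+iu)L_n^G}.
$$

\begin{lemma}[The weighted Gaussian ensembles]\label{gauss}
Uniformly for $0\le s\le\sqrt n$,
$$
\sigma_s^2=\frac1\beta\log\frac n{1+s}+O(1),\qquad\Lambda'(s)=\frac s\beta\log\frac n{1+s}+O(1+s).
$$
Moreover $|\varphi_s(u)|\le e^{-cu^2\ell}$ for $|u|\le\sqrt n$, and $\varphi_s(v/\sigma_s)\to e^{-v^2/2}$ for every $v\in\R$.
\end{lemma}

\begin{proof}
Write $\chi_1\sqrt{\chi_1^2+2\chi_n^2}=\chi_{n+1}^2\sqrt Y$ with $\chi_{n+1}^2=\chi_1^2+\chi_n^2$. Then $Y=1-\chi_n^4/\chi_{n+1}^4$ is independent of $\chi_{n+1}$. Under the weight $|\det X_n|^s$ the factors in \eqref{product} stay independent. A factor $\chi_k$ becomes $\chi_{k+s}$, and a factor $\chi_k^2$ becomes $\chi_{k+2s}^2$. The density of $Y$ becomes proportional to $y^{(s-1)/2}(1-y)^{n/4-1}(1+\sqrt{1-y})^{1/2}$. It is comparable to a beta density, so $\log Y$ has bounded variance.

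The variable $\log\chi_k^2$ has mean $\log k-1/k+O(k^{-2})$ and variance $2/k+O(k^{-2})$. Summation gives the formula for $\sigma_s^2$ and, by \eqref{product} and Stirling's formula, $\Lambda'(0)=O(1)$. Integration gives $\Lambda'(s)$. The characteristic function of $\log\chi_k^2$ is $2^{iu}\Gamma(k/2+iu)/\Gamma(k/2)$. Its logarithm has third derivative $O(k^{-2})$, which yields the Gaussian limit. Its modulus is $\prod_{j\ge0}(1+u^2/(k/2+j)^2)^{-1/2}\le e^{-cu^2/k}$ for $|u|\le k$. The factors with $k\ge\sqrt n$ therefore give the bound on $\varphi_s$.
\end{proof}

Fix $0<\alpha\le1$ and $C_0$. A law $\nu$ on $\R$ is \emph{admissible} if its first four moments are $0,1,0,3$ and $\int\exp(|x/C_0|^\alpha)\,\nu(dx)\le2$. We take $C_0$ so large that the standard normal law is admissible. We say that
\begin{equation}\label{M}
M_n=\sum_f\xi_fB_f
\end{equation}
obeys Condition $(A_\alpha)$ if the $\xi_f$ are independent with admissible laws. These laws may depend on $f$ and $n$. Bounded and sub-Gaussian entries are covered by $\alpha=1$. Let $\kappa_n$ be the average of $\E\xi_f^6-15$ over the off-diagonal coordinates, and put
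$$
\Psi_n(z):=\frac{\kappa_n\,z(z-1)(z-2)}{12\beta^2n}.
$$
For $\operatorname{Re}z>0$ we set $e^{zL_n}=0$ if $M_n$ is singular.

\begin{theorem}[Moments of growing order]\label{moments}
Let $M_n$ obey $(A_\alpha)$, let $z\in\C$ and $s=\operatorname{Re}z$.

(1) Fix $0<s_0\le1$ and put $\delta_0=\alpha s_0/1000$. Uniformly for $s\ge s_0$ and $|z|\le n^{\delta_0}$,
$$
\E e^{zL_n}=\E e^{zL_n^G}+O\big(n^{-6\delta_0}e^{\Lambda(s)}\big).
$$

(2) Fix $A,\delta>0$. Uniformly for $|z|\le As$ and
\begin{equation}\label{range}
n^\delta\le s\le\min\big(An^{1/3},\,n^{\alpha/2-\delta}\big),
\end{equation}
we have
$$
\E e^{zL_n}=e^{\Psi_n(z)}\,\E e^{zL_n^G}+\tO\big(n^{-1/2}e^{\Lambda(s)}\big).
$$
\end{theorem}

The proof occupies Sections 3 and 4. Our main result is the following consequence.

\begin{theorem}[Cram\'er-type four moment theorem]\label{tails}
Let $M_n$ obey $(A_\alpha)$ and fix $A,\delta>0$. Uniformly for real $x\le\min(An^{1/3}\sqrt{\log n},\,n^{\alpha/2-\delta})$,
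$$
\frac{P(W_n\ge x)}{P(W_n^G\ge x)}=\exp\Big(\frac{9\kappa_n\max(x,0)^3}{32\sqrt\beta\,n(\log n)^{3/2}}\Big)+o(1).
$$
In particular, let $\alpha>2/3$, $\kappa_n\to\kappa\ne0$ and $x_n\ge0$. Then \eqref{ratio} holds uniformly for $x\le x_n$ if and only if $x_n=o(n^{1/3}\sqrt{\log n})$.
\end{theorem}

\begin{remark}
Let $\beta=1$, and let each $\xi_f$ take the values $-\sqrt3,0,\sqrt3$ with probabilities $\frac16,\frac23,\frac16$. Five moments match, $\kappa=-6$, and the limit in \eqref{limit} is $\exp(-27y^3/16)$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{tails}]
Let $h(y)=e^{-y}1_{\{y\ge0\}}$. By Graham and Vaaler \cite{GV}, for each $K\ge1$ there are continuous integrable functions $h_-\le h\le h_+$ with $\int(h_+-h_-)=2\pi/K$ whose Fourier transforms $\hat h_\pm(v)=\int h_\pm(y)e^{-ivy}dy$ vanish outside $[-K,K]$. For $s>0$, the number $e^{st}P(L_n\ge t)$ lies between the two quantities
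\begin{equation}\label{fourier}
\E\big[e^{sL_n}h_\pm(s(L_n-t))\big]=\frac1{2\pi s}\int_{-Ks}^{Ks}\hat h_\pm(u/s)\,e^{-iut}\,\E e^{(s+iu)L_n}\,du.
\end{equation}
Put $t=x\sqrt{\ell/\beta}$, $s_0=\alpha/10^4$ and $t_0=\Lambda'(s_0)$. Then $\delta_0=10s_0^2$.

Suppose first that $t\ge t_0$, and choose $s\ge s_0$ with $\Lambda'(s)=t$. Lemma \ref{gauss} gives $s\asymp x/\sqrt\ell$. Fix $K$. We apply part (1) of Theorem \ref{moments} if $s\le n^{\delta_0/2}$, and otherwise part (2) with suitable $A$ and $\delta$. In both cases \eqref{fourier} equals
$$
\frac{e^{\Lambda(s)}}{2\pi s}\Big(\int_{-Ks}^{Ks}\hat h_\pm(u/s)\,e^{\Psi_n(s+iu)}\varphi_s(u)\,du+O(n^{-c})\Big).
$$
Here $\Psi_n(s+iu)$ is bounded. By Lemma \ref{gauss} and dominated convergence, the integral is $\sqrt{2\pi}\,\sigma_s^{-1}e^{\Psi_n(s)}(\hat h_\pm(0)+o(1))$. Since $|\hat h_\pm(0)-1|\le2\pi/K$ and $K$ is arbitrary,
\begin{equation}\label{saddle}
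P(L_n\ge t)=\frac{\exp(\Lambda(s)-st+\Psi_n(s))}{\sqrt{2\pi}\,s\sigma_s}\,(1+o(1)).
\end{equation}
The same holds for $L_n^G$ with $\Psi_n=0$, so the ratio is $e^{\Psi_n(s)}+o(1)$. If $s\le n^{1/3}/\ell$, both $\Psi_n(s)$ and the exponent in the theorem are $o(1)$. Otherwise $\log(n/(1+s))\sim\frac23\ell$, hence $s\sim\frac32x\sqrt{\beta/\ell}$, and we obtain the stated exponent.

For $t<t_0$ we use \eqref{fourier} with $s=s_0$ and $K=n^{\delta_0}$. By Theorem \ref{moments}(1), replacing $L_n$ by $L_n^G$ costs $O(n^{-5\delta_0}e^{\Lambda(s_0)})$. For $L_n^G$, the two quantities differ by $O(e^{\Lambda(s_0)}/K)$, by the bound on $\varphi_s$. As $\Lambda(s_0)=s_0^2\ell/(2\beta)+O(1)$, for $t\ge-s_0\ell$ we get
$$
|P(L_n\ge t)-P(L_n^G\ge t)|\le Ce^{\Lambda(s_0)-s_0t}n^{-\delta_0}\le n^{-8s_0^2}.
$$
On the other hand, \eqref{saddle} gives $P(L_n^G\ge t_0)\ge n^{-s_0^2}$. So the ratio tends to one uniformly on $[-s_0\ell,t_0]$. At $t=-s_0\ell$ both probabilities tend to one, by Chebyshev's inequality for $L_n^G$. Smaller $t$ follow by monotonicity.
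\end{proof}

\section{Wigner matrices weighted by the determinant}

A \emph{model} is a product $\mu=\bigotimes_f\mu_f$ of admissible laws. All estimates below are uniform over models. Put $H=M_n/\sqrt n$ and $R(\eta)=(H-i\eta)^{-1}$. A superscript $(a)$ indicates that row and column $a$ have been removed from $H$. For $\eta_0\ge0$ let
$$
D=\det(H-i\eta_0),\qquad G=R(\eta_0),\qquad Z(z)=\E|D|^z,\qquad P_s(\mathcal B)=\frac{\E[|D|^s;\mathcal B]}{Z(s)},
$$
and let $\E_s$ be the expectation under $P_s$.

We use two inequalities of G\"otze, Sambale and Sinulis. Let $\xi$ have independent admissible components, let $\bA$ be real symmetric and let $p\ge2$. With probability at least $1-2e^{-cp}$,
\begin{equation}\label{HW}
|\xi^T\bA\xi-\tr\bA|\le C\Big(\sqrt p\,\|\bA\|_{HS}+p\|\bA\|+p^{\frac12+\frac1\alpha}\max_j|\bA_{j\cdot}|+p^{\frac2\alpha}\max_{j,k}|\bA_{jk}|\Big),
\end{equation}
where $|\bA_{j\cdot}|$ is the Euclidean norm of row $j$; see \cite[Proposition 1.5 and Section 6]{GSS}. Next, $\operatorname{Var}(b^T\xi+\xi^T\bA\xi)=|b|^2+2\|\bA\|_{HS}^2$. Hence \cite[Theorem 1.2]{GSS} gives, for polynomials $Q(\xi)$ of degree at most two, the first of the bounds
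\begin{equation}\label{hyper}
\|Q\|_p\le Cp^{2/\alpha}\|Q\|_2\quad(p\ge2),\qquad\E|Q|^s\ge c\|Q\|_2^s\quad(0<s\le2).
\end{equation}
The second follows from the first and $\|Q\|_2^4\le\E|Q|^s\,\E|Q|^{4-s}$. Complex coefficients are handled by taking real and imaginary parts.

\begin{lemma}[Resolvent bounds under the weight]\label{local}
Let $n^\delta\le S\le n^{\alpha/2-\delta}$, $0<s\le S$ and $\eta_0\ge0$. Put $\eta_*=S\ell^5/n$ and $\Theta=(H^2+\eta_*^2)^{-1/2}$. With $P_s$-probability at least $1-e^{-S\ell}$,
$$
\max_f|\xi_f|\le(S\ell^2)^{1/\alpha},\qquad\max_a\Theta_{aa}\le C\ell,\qquad\im\tr R(\eta_*)\ge n/2.
$$
\end{lemma}

\begin{proof}
Given $H^{(a)}$, the determinant $D$ has degree at most two in the coordinates of row $a$. By \eqref{hyper} and the Cauchy--Schwarz inequality, every event $\mathcal B$ satisfies
\begin{equation}\label{row}
P_s(\mathcal B\mid H^{(a)})\le n^{CS}P(\mathcal B\mid H^{(a)})^{1/2}.
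\end{equation}
Put $p=S\ell^2$. By \eqref{row} we may discard polynomially many events, each of conditional probability at most $Ce^{-cp}$ given some minor $H^{(a)}$. This proves the first bound, and $p^{1/\alpha}\lesssim n^{1/2-\delta}$.

Let $v_a$ be column $a$ of $H$ without its diagonal entry, and let $\Gamma_a=\max_{j,k}|R^{(a)}_{jk}(\eta)|$. We have $\sum_k|R^{(a)}_{jk}|^2=\im R^{(a)}_{jj}/\eta$. By \eqref{HW} we may thus assume
$$
\Big|v_a^*R^{(a)}v_a-\frac1n\tr R^{(a)}\Big|\le C\Big(\sqrt{\frac{p\Gamma_a}{n\eta}}+\frac p{n\eta}+\frac{p^{2/\alpha}\Gamma_a}n\Big)
$$
for all $a$ and all $\eta$ in a grid of mesh at most $n^{-3}$ from $1$ down to $\eta_*$. Let $m=n^{-1}\tr R$ and $w=i\eta+m$. Suppose that at a grid point
\begin{equation}\label{boot}
\max_a\Gamma_a\le C\ell^2\qquad\text{and}\qquad|w|\ge1/2.
\end{equation}
Schur's formula and $|\tr R-\tr R^{(a)}|\le1/\eta$ give $-1/R_{aa}=w+o(1)$, uniformly in $a$ and $\eta$. Averaging $R_{aa}$ gives $mw=-1+o(1)$. Since $|m|\le|w|\le|m|+1$, it follows that $0.9\le|w|\le1.7$ and $0.55\le|R_{aa}|\le1.2$.

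Now \eqref{boot} is trivial at $\eta=1$. Suppose it holds at all grid points above a grid point $\eta$. As $\|R'\|\le n^2$, we have $|w|\ge\frac12$ and $\frac12\le|R_{aa}|\le2$ on all of $[\eta,1]$. Hence
$$
\big((H^2+\eta^2)^{-1/2}\big)_{aa}=\frac2\pi\int_0^\infty\frac{\im R_{aa}(\sqrt{\eta^2+y^2})}{\sqrt{\eta^2+y^2}}\,dy\le C\ell.
$$
By Cauchy--Schwarz, all entries of $R(\eta)$ are $O(\ell)$. The identity $R^{(a)}_{jk}=R_{jk}-R_{ja}R_{ak}/R_{aa}$ then gives \eqref{boot} at $\eta$. By induction we reach $\eta_*$. There the last display bounds $\Theta_{aa}$, and $mw=-1+o(1)$ gives $m=i+o(1)$.
\end{proof}

The next lemma combines standard decoupling \cite{dlPG} with a block argument for Rademacher sums, as in \cite{MS}.

\begin{lemma}[A gradient inequality]\label{gradient}
Let $\xi$ have independent admissible components, let $Q=b_0+\xi^T\bA\xi$ be real with $\bA$ symmetric, and let $s\ge4$. Let $\mathcal F$ be the event $\max_j|\partial_jQ|^2\le|\nabla Q|^2/s$. Then
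$$
\big\||\nabla Q|\,1_{\mathcal F}\big\|_s\le Cs^{-1/2}\|Q\|_s.
$$
\end{lemma}

\begin{proof}
Let $\bA^\circ$ be the off-diagonal part of $\bA$, and let $\xi'$ be an independent copy of $\xi$. For a partition $I\cup J$ of the indices, $2\xi_I^T\bA\xi_J=(1-\E_I)(1-\E_J)Q$, where $\E_I$ integrates out $\xi_I$. So $\xi_I^T\bA\xi_J$ and $(\xi'_I)^T\bA\xi_J$, which have the same law, have $L^s$ norm at most $2\|Q\|_s$. Averaging over all partitions bounds the norms of $\xi^T\bA^\circ\xi$ and $(\xi')^T\bA^\circ\xi$ by $8\|Q\|_s$. Consequently $\|\sum_j\bA_{jj}(\xi_j^2-1)\|_s\le10\|Q\|_s$.

Let $\epsilon_j$ be independent random signs. If the $Y_j$ are independent and centered with $\E|Y_j|\ge c$, then contraction, Jensen's inequality and symmetrization give
$$
c\Big\|\sum\epsilon_jv_j\Big\|_s\le\Big\|\sum\epsilon_jv_j|Y_j|\Big\|_s\le2\Big\|\sum v_jY_j\Big\|_s\qquad(v_j\in\R).
$$
We apply this to $Y_j=\xi'_j$, conditionally on $\xi$, and to $Y_j=\xi_j^2-1$. These have variances $1$ and $2$ and bounded fourth moments, so $\E|Y_j|\ge c$. Using also $|\xi_j|\le1+|\xi_j^2-1|$ and contraction, we get
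$$
\Big\|\sum\epsilon_j\partial_jQ\Big\|_s\le2\|\epsilon^T\bA^\circ\xi\|_s+2\Big\|\sum\epsilon_j\bA_{jj}\xi_j\Big\|_s\le C\|Q\|_s.
$$
On $\mathcal F$, the vector $v=\nabla Q$ splits into $\lfloor s/2\rfloor$ blocks of norm at least $|v|/\sqrt s$. By the Paley--Zygmund inequality, the signed sum over each block is at least $|v|/(2\sqrt s)$ with probability at least $c$. Hence $\E_\epsilon|\sum\epsilon_jv_j|^s\ge(c\sqrt s\,|v|)^s$ on $\mathcal F$.
\end{proof}

\begin{lemma}[First bounds for the inverse]\label{weak}
Let $\eta_0=0$ and assume \eqref{range}. For suitable $C$, the event $\Omega_0$ on which $H$ is invertible and
$$
\max_f|\xi_f|\le n^{1/2-\delta/2},\qquad\max_{a,b}|G_{ab}|\le\ell^C,\qquad\max_a\sum_b|G_{ab}|^2\le\frac{\ell n}s
$$
satisfies $P_s(\Omega_0^c)\le e^{-4s}$.
\end{lemma}

\begin{proof}
Work on the event of Lemma \ref{local} with $S=s$. By the spectral theorem, $G\Theta^{-1}G\le\Theta+\eta_*G^2$. Thus for every vector $v$,
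\begin{equation}\label{CS}
|(Gv)_a|^2\le(v^*\Theta v)\big(\Theta_{aa}+\eta_*(G^2)_{aa}\big).
\end{equation}
Suppose $(G^2)_{aa}=\sum_b|G_{ab}|^2>\ell n/s$. Then \eqref{CS} gives $|G_{ab}|^2\lesssim(s/n)(G^2)_{aa}$ for all $b$. As a function of the off-diagonal coordinates of row $a$, the determinant $D$ has the form required in Lemma \ref{gradient}. From $\partial_fD/D=n^{-1/2}\tr GB_f$ we find
$$
\frac{|\nabla D|^2}{D^2}=\frac4{\beta n}\sum_{b\ne a}|G_{ab}|^2\ge\frac{(G^2)_{aa}}n>\frac\ell s.
$$
Moreover $\mathcal F$ occurs, because $s^2\le n^{1-2\delta}$. By Lemma \ref{gradient} and Markov's inequality, this has $P_s$-probability at most $(C/\sqrt\ell)^s$. A union bound over $a$ proves the third inequality, and \eqref{CS} gives the second.
\end{proof}

We now describe how laws are changed. For two models put $\mu_f^\theta=(1-\theta)\mu_f^0+\theta\mu_f^1$, which is again admissible. Then
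\begin{equation}\label{interp}
\frac d{d\theta}\E^\theta F=\sum_f\E^\theta\int F(x)\,(\mu_f^1-\mu_f^0)(dx).
\end{equation}
In the term indexed by $f$, we regard $F$ as a function on the \emph{line} obtained by setting $\xi_f=x$ and fixing the other coordinates.

Let $n^{-1}\le r\le n^{-1/10}$. Call $F$ \emph{$(\Phi,r)$-regular} on a line if its restriction to $[-1/r,1/r]$ extends analytically to the disc $|x|\le1/r$ with $|F|\le C\Phi$ there, and if $|F(x)|\le n^C\Phi\exp(|x|^\alpha/\ell)$ on $\R$. For admissible $\nu$ and fixed $k$ we then have
\begin{equation}\label{taylor}
\int F\,d\nu=\sum_{j<k}\frac{F^{(j)}(0)}{j!}\int x^j\,d\nu+O(\Phi r^k).
\end{equation}
This follows from Cauchy's estimates for $|x|\le1/(2r)$ and from the tail bound on $\nu$ elsewhere. In particular, the inner integral in \eqref{interp} is $O(\Phi r^5)$.

Let $\Omega$ be an event on which $\max|G_{ab}|\le\Gamma$ and $\max|\xi_f|\le X$, where $\Gamma,X\ge2$ satisfy
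\begin{equation}\label{small}
X\Gamma/\sqrt n\le n^{-c},\qquad s(\Gamma/\sqrt n)^\alpha\le n^{-c}.
\end{equation}
Suppose $P_s(\Omega^c)\le\varepsilon\le n^{-2}$ for all models under consideration. Call a line \emph{good} if it meets $\Omega$. If $V$ has a bounded number of nonzero entries, replacing $H$ by $H+V$ changes $D$ and $G$ into
\begin{equation}\label{perturb}
D\det(\Id+GV)\qquad\text{and}\qquad G-GVG+GVGVG-\cdots,
\end{equation}
the series being convergent for $\Gamma\|V\|\le c$. So on the part $|x|\le X$ of a good line, the entries of $G$ are bounded by $2\Gamma$ and are $C\Gamma^2/\sqrt n$-Lipschitz. The largest row norm of $G$ varies there by at most a factor two. Since $\log(1+y)\le y^\alpha/\alpha$, for all real $x$ we also have
\begin{equation}\label{growth}
|D(x)/D(0)|^s\le\big(1+C\Gamma|x|/\sqrt n\big)^{2s}\le\exp\big(|x|^\alpha/(2\ell)\big).
\end{equation}
Finally $|D(x)|^s\asymp|D(0)|^s$ on $[-2,2]$, which has mass at least $3/4$ under every admissible law.

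Therefore the integral of $|D|^s$ over a good line is comparable to $|D(0)|^s$, whichever admissible law is used. Good lines carry at least half of $Z(s)$, so changing one marginal changes $Z(s)$ by a bounded factor. Bad lines lie in $\Omega^c$. Hence, if $|F|\le|D|^s$, their total contribution to \eqref{interp} is $O(n^2\varepsilon Z^\theta(s))$.

Our next goal is to improve $|G_{ab}|\lesssim1$ to $|G_{ab}|\lesssim s^{-1/2}$. We begin with models that have enough invariance.

\begin{lemma}[Models with Gaussian rows]\label{rows}
Let $\eta_0=0$ and assume \eqref{range}. Suppose that either

(1) all coordinates in the rows of a set $T$ are Gaussian, $|T|=\lfloor s\rfloor$, $a\in T$, $b\notin T$; or

(2) all coordinates are Gaussian and $a=b$.

\noindent Then $P_s(|G_{ab}|\ge y)\le C\exp(-sy^2\ell^{-C})$ for $0\le y\le1$.
\end{lemma}

\begin{proof}
(1) The law $P_s$ is invariant under conjugation by the orthogonal or unitary group on $T$. So $v^*\Theta v$ has the law of $\Theta_{aa}$ for every unit vector $v$ supported on $T$. Take a $\frac14$-net of at most $9^{2s}$ such vectors. By Lemma \ref{local}, the $T\times T$ block of $\Theta$ has norm $O(\ell)$ outside probability $e^{-s}$. If also $\Omega_0$ occurs, \eqref{CS} shows that the vector $(G_{jb})_{j\in T}$ has length $\lesssim1$. Its direction is uniform and independent of its length, which gives the claim.

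(2) Under $P_s$ the eigenvectors are Haar distributed and independent of the eigenvalues $\lambda_j$. A uniform unit vector $u$ satisfies $P(|u_a|^2\ge s/n)\ge e^{-2s}$. We apply this to the eigenvector of the smallest $|\lambda_j|$, for which $(G^2)_{aa}\ge|u_a|^2\|G\|^2$. By Lemma \ref{weak}, the event
$$
\mathcal A=\big\{\|G\|^2\le\ell n^2/s^2,\ \tr G^2\le\ell n^2/s\big\}
$$
has probability at least $1-e^{-s}$. For $0\le\vartheta\le s/\ell$, put $\phi(\lambda)=\vartheta/(n\lambda)$ if this has modulus at most $\frac14$, and $\phi(\lambda)=0$ otherwise. On $\mathcal A$ no truncation occurs, and $\sum\phi(\lambda_j)^2\le\ell\vartheta^2/s$. We claim that
\begin{equation}\label{odd}
\E_s\Big[\prod_j(1+\phi(\lambda_j));\mathcal A\Big]\le\exp(\ell\vartheta^2/s).
\end{equation}

For $\beta=2$, drop $\mathcal A$ and use Andr\'eief's identity. The expectation is the determinant of the matrix of multiplication by $1+\phi$ in the first $n$ orthonormal polynomials of the even weight $|\lambda|^se^{-n\lambda^2/2}$. This matrix is positive definite, and it has unit diagonal since $\phi$ is odd. Its determinant is at most one by Hadamard's inequality.

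For $\beta=1$, condition on the moduli $x_j=|\lambda_j|$, which determine $\mathcal A$ and the weight. Put $r_{jk}=|x_j-x_k|/(x_j+x_k)$ and $d_j=\prod_{k\ne j}r_{jk}^{-1}$. The probability that $I$ indexes the positive eigenvalues is proportional to
$$
\prod_{j\in I,\,k\notin I}r_{jk}^{-1}=\prod_{j\in I}d_j\prod_{j,k\in I,\,j<k}r_{jk}^2.
$$
By Cauchy's formula, this is the principal minor on $I$ of the positive definite matrix $\mathbf L=\big(2\sqrt{d_jd_kx_jx_k}/(x_j+x_k)\big)$. Summing over $I$, the conditional expectation of the product is $\det(\Id+\mathbf U)$, where
$$
\mathbf U=\operatorname{diag}(\phi(x_j))\,\mathbf J,\qquad\mathbf J=(\mathbf L-\Id)(\mathbf L+\Id)^{-1}.
$$
We have $\|\mathbf J\|\le1$, and $\mathbf J_{jj}=2P(j\in I)-1=0$ by symmetry. The general inequality $|\det(\Id+\mathbf U)|\le\exp(\tr\mathbf U+\frac12\|\mathbf U\|_{HS}^2)$ proves \eqref{odd}.

Now $G_{aa}$ has the law of $\sum w_j\lambda_j^{-1}/\sum w_j$ with independent $w_j\sim\chi_\beta^2/\beta$. Outside probability $e^{-cn}$ we have $\sum w_j\ge n/2$. Since $\E e^{vw_j}\le(1+v)e^{Cv^2}$ for $|v|\le\frac14$, \eqref{odd} gives
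$$
\E_s\Big[\exp\Big(\frac\vartheta n\sum_jw_j\lambda_j^{-1}\Big);\mathcal A\Big]\le\exp(C\ell\vartheta^2/s).
$$
Markov's inequality with $\vartheta=sy/\ell^2$ and the symmetry $H\mapsto-H$ finish the proof.
\end{proof}

\begin{lemma}[Sharp bounds for the inverse]\label{sharp}
Let $\eta_0=0$ and assume \eqref{range}. With $P_s$-probability at least $1-e^{-\ell^2}$, the event $\Omega_0$ occurs and
$$
\max_f|\xi_f|\lesssim1,\qquad\max_{a\ne b}|G_{ab}|\lesssim s^{-1/2}.
$$
If all off-diagonal coordinates are Gaussian, the last bound extends to $a=b$.
\end{lemma}

\begin{proof}
Use good lines for $\Omega_0$, with $X=n^{1/2-\delta/2}$ and $\Gamma=\ell^C$. By \eqref{growth},
\begin{equation}\label{entries}
P_s\big(|\xi_f|>\ell^{5/\alpha}\big)\le e^{-4s}+Ce^{-c\ell^5}.
\end{equation}
We treat $a\ne b$ (case 1) first, and then $a=b$ (case 2) by the same argument. In case 2 only models with Gaussian off-diagonal coordinates occur. Let $\mu^1$ be the given model. Obtain $\mu^0$ by making a set $\mathcal E$ of coordinates Gaussian. In case 1, $\mathcal E$ consists of the rows of a set $T$ as in Lemma \ref{rows}. In case 2, it is the diagonal.

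For $s^{-1/2}\le\tau\le\Gamma$, let $\Omega(\tau)$ be the part of $\Omega_0$ where all $|\xi_f|\le\tau\sqrt n$ and $|G_{jk}|\le\tau$ for $j\ne k$, and in case 2 also for $j=k$. Suppose $P_s(\Omega(\tau)^c)\le\varepsilon\le n^{-2}$ for all models under consideration. We use good lines for $\Omega(\tau)$. For a coordinate $g$ at position $\{a,b\}$ and $0\le y\le1$, set
$$
F=|D|^s\,\chi\big(s(\pm\tr GB_g-y)\big),\qquad\chi(v)=(1+e^{-v})^{-1},
$$
with $F=0$ if $D=0$. For $f\in\mathcal E$ at position $\{j,k\}$, labelled so that $j\in T$ in case 1, put
$$
r_f=\frac s{\sqrt n}\big(s^{-1/2}+|G_{jk}|+|G_{ak}|+|G_{bk}|\big).
$$
On a good $f$-line, \eqref{perturb} gives for complex $|x|\le1/r_f(0)$
$$
s\Big|\log\frac{D(x)}{D(0)}\Big|+s\big|\tr(G(x)-G(0))B_g\big|\lesssim r_f(0)|x|+\frac{s|x|^2}n\lesssim r_f(0)|x|.
$$
Also $|\chi(v+\zeta)|\le C\chi(v)$ for real $v$ and complex $|\zeta|\le1$. Along the real line, the factor $\chi$ exceeds its value at $x=0$ by at most $\exp(\ell^Cs|x|/\sqrt n)$ if $|x|\le X$, and by at most $\exp(\ell^Cs)$ in any case. Since $sX^{-\alpha}\le n^{-\delta/2}$, this ratio is always at most $\exp(|x|^\alpha/(2\ell))$.

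Hence $F$ is $(F(0),\ell^Cr_f(0))$-regular. Both $F$ and $r_f$ vary by bounded factors on $[-2,2]$. So the inner integral in \eqref{interp} is $\tO\big(\int_{-2}^2r_f^5F\,d\mu_f^\theta\big)$. At each point of a good line with $|x|\le2$, the bounds on $G$ defining $\Omega(\tau)$ hold up to factors $\ell^C$. At any such point,
$$
\sum_{f\in\mathcal E}r_f^5\lesssim s^5n^{-3/2}\tau^3.
$$
In case 1 this follows from $\sum_k|G_{jk}|^5\lesssim1+\tau^3n/s$ and $1\le ns^{-5/2}\le\tau^3n/s$. In case 2 it follows from $r_f\lesssim s\tau/\sqrt n$. With $\omega=\ell^Cs^5n^{-3/2}\tau^3$ we obtain
$$
\Big|\frac d{d\theta}\E^\theta F\Big|\le\omega\,\E^\theta F+Cn^2\varepsilon Z^\theta(s).
$$
The same holds with $|D|^s$ in place of $F$. We apply Gronwall's inequality to $\E^\theta F/Z^\theta(s)$. At $\theta=0$ this quotient is at most $e^{-sy/2}+P_s^0(|G_{ab}|\ge y/4)$, so Lemma \ref{rows} yields
\begin{equation}\label{improve}
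P_s^1(\pm\tr GB_g\ge y)\le Ce^{2\omega}\big(\exp(-sy^2\ell^{-C})+n^2\varepsilon\big).
\end{equation}

We use \eqref{improve} twice, with $y=\ell^{C'}\sqrt{(1+\omega)/s}$ for a large $C'$ and a union bound over $g$. First take $\tau=\Gamma$ and $\varepsilon=e^{-4s}$. Then $\omega\lesssim sn^{-1/6}$. Together with \eqref{entries}, and with the result of case 1 when we are in case 2, this gives $P_s(\Omega(\tau_1)^c)\le e^{-\ell^3}$ for $\tau_1=\ell^C(n^{-1/12}+s^{-1/2})$. Next take $\tau=\tau_1$ and $\varepsilon=e^{-\ell^3}$. Now $\omega\lesssim n^{-1/12}$, so $y\lesssim s^{-1/2}$, and the lemma follows.
\end{proof}

\section{Moments of the determinant}

Both sides of the identities in Theorem \ref{moments} scale in the same way, so we may replace $e^{L_n}$ by $|\det H|$.

\begin{proof}[Proof of Theorem \ref{moments}(1)]
Put $\gamma=\alpha/100$, $S=n^{\delta_0}$ and $\eta_0=n^{-1-\gamma}$. Let $\Omega$ be the event of Lemma \ref{local}. On $\Omega$,
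$$
|G_{ab}|\le(\eta_*/\eta_0)\max_j\Theta_{jj}\lesssim Sn^\gamma.
$$
Thus \eqref{small} holds with $\Gamma=n^{2\gamma}$ and $X=n^{1/100}$. On a good line, $|D|^z=|D(0)|^z(p\bar p)^{z/2}$ for the quadratic polynomial $p(x)=D(x)/D(0)$. By \eqref{perturb} and \eqref{growth}, this function is $(|D(0)|^s,n^{3\gamma-1/2})$-regular. Interpolating from the Gaussian model gives $\frac d{d\theta}Z^\theta(z)=O(n^{-1/3}Z^\theta(s))$. We integrate this first for $z=s$ and then in general, and get
\begin{equation}\label{reg}
Z^1(z)=Z^0(z)+O(n^{-1/3}Z^0(s)).
\end{equation}

It remains to remove $\eta_0$. Let $Y=\eta_0\im\tr G=\sum_j\eta_0^2/(\lambda_j^2+\eta_0^2)$. Then $|\det H|^2\ge|D|^2(1-Y)$, and so
\begin{equation}\label{remove}
0\le Z(s)-\E|\det H|^s\le(1+s)\,\eta_0\,Z(s)\sum_a\E_s|G_{aa}|.
\end{equation}
Given $H^{(a)}$, the weight is proportional to $|Q|^s$, where $Q=1/G_{aa}$ is quadratic in row $a$. On $\Omega$ the minor satisfies $\im\tr R^{(a)}(\eta_*)\ge n/4$. For each such minor, the conditional norm of $Q$ obeys
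$$
\|Q\|_2^2\ge n^{-2}\|R^{(a)}(\eta_0)\|_{HS}^2\ge n^{-2}\|R^{(a)}(\eta_*)\|_{HS}^2\ge(4n\eta_*)^{-1}.
$$
By H\"older's inequality and \eqref{hyper}, $\E_s[|Q|^{-s_0}\mid H^{(a)}]\le\|Q\|_s^{-s_0}\lesssim S^{s_0/2}$. We use $|G_{aa}|\lesssim Sn^\gamma$ on $\Omega$ for the remaining power, and $|G_{aa}|\le1/\eta_0$ off $\Omega$. This gives $\E_s|G_{aa}|\lesssim Sn^{\gamma(1-s_0)}$. As $\gamma s_0=10\delta_0$, the right side of \eqref{remove} is $\tO(n^{-8\delta_0}Z(s))$. Finally $|v^z-u^z|\le(|z|/s)(v^s-u^s)$ for $0\le u\le v$. Hence
$$
\E|\det H|^z=Z(z)+\tO(n^{-7\delta_0}Z(s))
$$
in every model. Together with \eqref{reg} this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{moments}(2)]
Now $\eta_0=0$. Put $q=\sqrt{s/n}=O(n^{-1/3})$ and $\rho=nq^5=O(n^{-2/3})$. For a list $\ff$ of off-diagonal coordinates of bounded length $|\ff|$, let $\partial^\ff$ be the corresponding derivative and put
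$$
\langle\ff\rangle:=\E\,\partial^\ff|D|^z.
$$
Repeated coordinates are written as powers. Since $s\ge n^\delta$, these derivatives are continuous, have polynomial growth and vanish where $D=0$.

\smallskip
\emph{Step 1: expansions.} Let $\Omega$ be the event of Lemma \ref{sharp}. Bad lines are negligible for the derivatives as well. Indeed, if $Q$ is quadratic in one variable $\xi_f$, then \eqref{hyper} gives $\|Q'\|_s+\|\xi_fQ\|_s\le n^C\|Q\|_s$. Thus all moments of fixed order of $G_{ab}$ and $\xi_f$ under $P_s$ are at most $n^C$. Since $|\partial^\ff|D|^z|\le n^C|D|^s(1+\max|G_{ab}|)^{|\ff|}$, Cauchy--Schwarz bounds all contributions of $\Omega^c$ below by $e^{-c\ell^2}Z(s)$.

Consider the point $x=0$ of a good line and a perturbation $V$ in a bounded number of coordinates. Then
$$
z\log\det(\Id+GV)=z\tr GV+\tO(s\|V\|^2).
$$
This stays bounded when off-diagonal coordinates move by complex amounts up to $\ell^{-C}/q$ and diagonal coordinates by up to $\ell^{-C}\sqrt n/s$. On the whole real line, each derivative of $D$ is $O(|D(0)|(1+\Gamma|x|/\sqrt n)^2)$. By Cauchy's estimates and \eqref{growth}, $\partial^\ff|D|^z$ is therefore $(\ell^Cq^{|\ff|}|D(0)|^s,r)$-regular. Here $r=\ell^Cq$ on off-diagonal lines and $r=\ell^Cs/\sqrt n$ on diagonal lines. In particular $\langle\ff\rangle\lesssim q^{|\ff|}Z(s)$.

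Suppose that two models differ only in a bounded number of rows. Since $(s/\sqrt n)^5\le\rho$, \eqref{interp} shows that $Z^\theta(s)\asymp Z^0(s)$ and
\begin{equation}\label{few}
\langle\ff\rangle^1-\langle\ff\rangle^0\lesssim\rho\,q^{|\ff|}Z^0(s).
\end{equation}
Suppose instead that they differ on an arbitrary set $\mathcal E$ of off-diagonal coordinates. Let $d_{g,j}=\int x^j\,d(\mu_g^1-\mu_g^0)$. We apply \eqref{taylor} with $k=8$ to $F=\partial^\ff|D|^z$, and with $k=3,2,1$ to $F^{(5)},F^{(6)},F^{(7)}$ under $\mu_g^\theta$. This gives
\begin{equation}\label{expansion}
\frac d{d\theta}\langle\ff\rangle^\theta=\sum_{g\in\mathcal E}\sum_{j=5}^7c_{g,j}\langle\ff\,g^j\rangle^\theta+\tO\big(|\mathcal E|\,q^{|\ff|+8}Z^\theta(s)\big),
\end{equation}
where $c_{g,5}=d_{g,5}/5!$, $c_{g,6}=d_{g,6}/6!$ and $c_{g,7}=d_{g,7}/7!-d_{g,5}/240$.

\smallskip
\emph{Step 2: odd orders.} Changing the signs of all off-diagonal coordinates in one row preserves $D$. So $\langle\ff\rangle=0$ if these coordinates are Gaussian and the row contains an odd number of members of $\ff$. By \eqref{few}, in every model
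\begin{equation}\label{parity}
\langle\ff\rangle\lesssim\rho\,q^{|\ff|}Z(s)\quad\text{if some row contains an odd number of members of $\ff$.}
\end{equation}
Let $f$ be at position $\{a,b\}$, $a\ne b$. To estimate $\langle f^5\rangle$, use \eqref{expansion} to make the off-diagonal coordinates of row $a$ Gaussian, after which it vanishes. For all but at most two of these coordinates $g$, row $b$ contains exactly five members of $f^5g^j$, so \eqref{parity} applies. Hence, in every model,
\begin{equation}\label{five}
\begin{aligned}
\langle f^5\rangle&\lesssim(n\rho q^{10}+q^{10}+nq^{13})Z(s)\lesssim q^8Z(s),\\
\langle f^7\rangle&\lesssim\rho q^7Z(s)\lesssim q^8Z(s).
\end{aligned}
\end{equation}

\smallskip
\emph{Step 3: order six.} Let $g_1,g_2,g_3$ be distinct off-diagonal coordinates of row $a$. Let $T$ consist of the indices other than $a$ in the positions of $f,g_1,g_2,g_3$. Make the rows in $T$ Gaussian. Consider the expected sixth derivative of $|D|^z$ in a direction $v$ supported on the positions $\{a,j\}$, $j\in T$. It is a form of degree six in $v$, invariant under the orthogonal or unitary group on $T$. It is therefore a multiple of $|v|^6$, and comparing coefficients gives $\langle f^6\rangle=15\langle g_1^2g_2^2g_3^2\rangle$. By \eqref{few}, this holds in the original model up to $\tO(\rho q^6Z(s))$.

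Let $\Delta$ be the Laplacian in the $N=\beta(n-1)$ off-diagonal coordinates of row $a$. Sum over all triples, of which $O(N^2)$ have repetitions. We obtain
\begin{equation}\label{laplace}
\langle f^6\rangle=15N^{-3}\,\E\,\Delta^3|D|^z+\tO\big((\rho+n^{-1})q^6Z(s)\big).
\end{equation}
By \eqref{few}, at the cost of an error of the same size, we may evaluate the main term with row $a$ Gaussian. Let $\mathcal D=\sum_g\xi_g\partial_g$ be the Euler operator in the same $N$ coordinates. Gaussian integration by parts gives $\E\Delta F=\E\mathcal DF$. Since $\mathcal D\Delta=\Delta(\mathcal D-2)$,
$$
\E\,\Delta^3|D|^z=\E\,\mathcal D(\mathcal D-2)(\mathcal D-4)|D|^z.
$$
By Schur's formula, multiplying these coordinates by $e^t$ multiplies $D$ by $\zeta+(1-\zeta)e^{2t}$, where $\zeta=H_{aa}G_{aa}$. On $\Omega$ we have $\zeta\lesssim n^{-1/2}$, and so
$$
\mathcal D^j|D|^z=|D|^z\big((2z)^j+\tO(s^jn^{-1/2})\big),\qquad j\le3.
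$$
We insert this in \eqref{laplace} and return to the original model by \eqref{few}, with $\ff$ empty. The result is
\begin{equation}\label{six}
\langle f^6\rangle=\frac{120\,z(z-1)(z-2)}{N^3}\,Z(z)+\tO\big(n^{-1/2}q^6Z(s)\big).
\end{equation}

\smallskip
\emph{Step 4: integration.} Start from the Gaussian model and first change the diagonal coordinates. During this change the last assertion of Lemma \ref{sharp} applies. So $|D|^z$ is $(|D(0)|^s,\ell^Cq)$-regular on the corresponding good diagonal lines, and $Z(z)$ changes by $\tO(\rho Z(s))$.

Then change all $nN/2$ off-diagonal coordinates. We use \eqref{expansion} with $\ff$ empty, \eqref{five} and \eqref{six}. We have $\sum_gc_{g,6}=nN\kappa_n/1440$, $n^2q^8=O(n^{-2/3})$ and $n^2q^6=O(1)$. Therefore
$$
\frac d{d\theta}Z^\theta(z)=\Psi_n(z)Z^\theta(z)+\tO\big(n^{-1/2}Z^\theta(s)\big).
$$
Here $\Psi_n(z)=O(1)$. The case $z=s$ gives $Z^\theta(s)\asymp Z^0(s)$. Solving the equation for general $z$ proves the theorem.
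\end{proof}

\section{Wigner matrices with heavier tails}

For heavier tails a different mechanism limits the range, and no fixed number of additional matching moments removes it. Large entries increase the determinant because it is quadratic in each of them. For a single entry, this observation is used in \cite[Appendix B]{BBM} to decide when moments of the determinant are finite.

\begin{theorem}[Optimality of the tail assumptions]\label{heavy}
Fix an integer $m\ge8$. In each of the following cases there is a law $\nu$ sharing its first $m$ moments with the standard normal law, such that the matrix \eqref{M} with independent $\xi_f\sim\nu$ satisfies
$$
P(W_n\ge x_n)=\exp(-o(x_n^2)),\qquad\text{whereas}\qquad P(W_n^G\ge x_n)\le\exp(-cx_n^2).
$$

(1) For given $0<\alpha\le2/3$, the law $\nu$ is admissible for some $C_0$, and the conclusion holds whenever $n^{\alpha/2}\sqrt{\log n}\ll x_n\le\sqrt n$.

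(2) The law $\nu$ has polynomial tails, and the conclusion holds whenever $\sqrt{\log n}\ll x_n\le\sqrt n$.
\end{theorem}

\begin{proof}
The Gaussian bound follows from Lemma \ref{gauss} and Markov's inequality with $s=cx_n/\sqrt\ell$.

Let $\nu_G$ be the standard normal law. Let $\nu_0$ have density proportional to $e^{-|x|^\alpha}$ in case (1) and to $(1+|x|)^{-m-2}$ in case (2). Choose a polynomial $p$ with $\int_{-1}^1x^jp(x)\,dx=\int x^j\,d(\nu_G-\nu_0)$ for $0\le j\le m$. For small $\epsilon>0$,
$$
\nu=(1-\epsilon)\nu_G+\epsilon\nu_0+\epsilon\,p(x)1_{[-1,1]}(x)\,dx
$$
is a probability measure with the required moments and tails. Let $\pi(u)$ be the smallest of its masses on $[u,2u]$, $[3u,4u]$ and $[5u,6u]$.

Regard $M_j$ as the upper left corner of $M_n$. Condition on all coordinates of $M_j$ except the real one at position $\{j-1,j\}$. In this coordinate $\det M_j$ is quadratic, with leading coefficient $-\beta^{-1}\det M_{j-2}$. If that coefficient is nonzero, one of the three intervals has distance at least $u/2$ from both roots. So with conditional probability at least $\pi(u)$,
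$$
|\det M_j|\ge\tfrac18u^2\,|\det M_{j-2}|.
$$
Because eight moments match, $\E e^{2L_j}$ and $\E e^{4L_j}$ take their Gaussian values. Lemma \ref{gauss} and the Paley--Zygmund inequality give $P(L_j\ge-C)\ge n^{-C}$ for $n/2\le j\le n$. The centerings of $L_n$ and $L_{n-2k}$ differ by at most $k\log n$. Iterating, we obtain
$$
P\Big(L_n\ge k\log\frac{u^2}{8n}-C\Big)\ge n^{-C}\pi(u)^k,\qquad1\le k\le n/4.
$$
Put $t=x_n\sqrt{\ell/\beta}$. In case (1) take $u=5\sqrt n$ and $k=\lceil t+C\rceil$, which gives $P(L_n\ge t)\ge\exp(-Ctn^{\alpha/2})$. In case (2) take $k=1$ and $u^2=8ne^{t+C}$, which gives $P(L_n\ge t)\ge\exp(-C(t+\ell))$. In both cases the exponent is $o(x_n^2)$.
\end{proof}

\begin{remark}
For large $m$, the matrices in case (2) satisfy all assumptions of the universal moderate deviations principle in \cite{DE}. Under those assumptions the threshold $\sqrt{\log n}$ is thus of optimal order, even for the upper tail alone.
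\end{remark}

\begin{remark}
For $\alpha\le2/3$, Theorems \ref{tails} and \ref{heavy} identify the exponent of the range but not its exact order. For $\alpha>2/3$ and $\kappa_n=0$, Theorem \ref{tails} gives \eqref{ratio} for $x=O(n^{1/3}\sqrt{\log n})$, and we do not determine how much further it holds. We make no claim about relative errors in the lower tail.
\end{remark}

\end{document}
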